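# Why Not Teach with the Worse Arm? A Short Proof of a Theorem of Stone and Kraus

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the cooperative bandit of Stone and Kraus, an informed teacher takes turns with a greedy learner that can use only two of three arms. Their main theorem says that the teacher should never pull the worse of those two. The original proof builds a policy that simulates and then imitates another. This paper replaces that construction with an induction on one inequality, using the fact that pulls of different arms commute. The proof covers arbitrary payoff distributions, starting states and finite horizons. It also gives a sharp lower bound on the loss, and it does not need the learner to be greedy.

**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent systems

**General Terms:** Theory

**Keywords:** Ad hoc teamwork, bandits, dynamic programming

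## 1. INTRODUCTION

Two boats fish on alternate days and share their catch. One is run by an apprentice, who can reach two bays and always goes to the one with the better average in the logbook. The other is run by a veteran, who knows which bay is really better and can also reach richer water offshore. She may sometimes give up a day offshore to improve the good bay's record. Should she ever give up a day to spoil the record of the poor one?

Stone and Kraus [5, Theorem 3.1] proved that she should not. The difficulty is that two policies which begin differently gather different observations, so neither can simply copy the other. Their proof has one policy wait while reconstructing the other's run from the learner's pulls. It then compares pull counts in two cases, according to whether the reconstruction ever catches up.

We compare optimal values instead. The key statement is that a pull of the learner's better arm is always at least as good as a pull of its worse arm. If this holds for one horizon, then the cost of an extra round lies between the costs of those two pulls. Exchanging the order of two pulls then gives the statement for the next horizon.

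Section 2 sets up the model, and Section 3 contains the whole proof. Section 4, which the proof does not use, shows that the theorem fails when the learner has a third arm. Sections 5 and 6 discuss earlier work and conclude.

## 2. FORMALISM

The model is that of [5].

- There are three arms, $\text{Arm}_*$, $\text{Arm}_1$ and $\text{Arm}_2$. Each pull returns an independent draw from that arm's distribution. The distributions are arbitrary, with finite means $\mu_*>\mu_1>\mu_2$.
- In each round the teacher pulls any arm, and then the learner pulls $\text{Arm}_1$ or $\text{Arm}_2$. Both see every payoff.
- The teacher knows the distributions and the number $r$ of rounds left. It maximizes the expected sum of both agents' payoffs.
- The *state* is $s=(n_1,m_1,n_2,m_2)$, where $n_i$ counts the past pulls of $\text{Arm}_i$ and $m_i$ is their total payoff.
- The learner picks the arm with the larger average $\bar x_i=m_i/n_i$, taken to be $\infty$ if $n_i=0$. Ties are broken by any fixed rule, which may be random and may depend on the state.

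Let $p(s)$ be the probability that the learner picks $\text{Arm}_1$ in state $s$. We use only that $p$ is a measurable function of the state.

Say that a pull of $\text{Arm}_i$ *costs* $c_i=\mu_*-\mu_i$. Thus $\text{Arm}_*$ is free and $0<c_1<c_2$. The expected total payoff is $2r\mu_*$ minus the expected total cost, so the teacher minimizes expected cost.

For a bounded measurable function $f$ of the state, let $A_if$ be the expected cost of pulling $\text{Arm}_i$ once and then paying $f$:

$$
\begin{aligned}
(A_1f)(s)&=c_1+\mathbb E\,f(n_1+1,\;m_1+X_1,\;n_2,\;m_2),\\
(A_2f)(s)&=c_2+\mathbb E\,f(n_1,\;m_1,\;n_2+1,\;m_2+X_2).
\end{aligned}
$$

Here $X_1$ and $X_2$ are independent payoffs of the two arms.

Let $V_r$ be the least expected cost with $r$ rounds left. Let $W_r$ be the least expected remaining cost just before the learner's turn in the first of those rounds. Backward induction gives $V_0=0$ and, for $r\ge1$,

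$$W_r=p\,A_1V_{r-1}+(1-p)\,A_2V_{r-1},\tag{1}$$

$$V_r=\min\{W_r,\;A_1W_r,\;A_2W_r\}.\tag{2}$$

The three entries in (2) are the costs of pulling $\text{Arm}_*$, $\text{Arm}_1$ and $\text{Arm}_2$, respectively, and continuing optimally. All these functions are bounded and measurable. Inequalities between functions are meant to hold at every state.

## 3. ARBITRARY DISTRIBUTION ARMS

We begin with three observations.

**(a) Pulls preserve order.** If $f\ge g+c$ for a constant $c$, then $A_if\ge A_ig+c$, by taking expectations.

**(b) Pulls commute.** We have $A_1A_2f=A_2A_1f$, because by Fubini's theorem both sides equal
$$c_1+c_2+\mathbb E\,f(n_1+1,\;m_1+X_1,\;n_2+1,\;m_2+X_2).$$

**(c) An extra round costs at least $c_1$.** For $r\ge1$, we have $W_r\ge V_r\ge V_{r-1}+c_1$. The first inequality follows from (2). For the second, under any policy the first $r-1$ rounds cost at least $V_{r-1}$ in expectation, and the learner's final pull costs at least $c_1$.

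### 3.1 A pull of Arm₁ is at least as good as a pull of Arm₂

**LEMMA 3.1.** *For every $r\ge0$, $\;A_1V_r\le A_2V_r$.*

**Proof.** *Base case.* For $r=0$ this says $c_1\le c_2$.

*Inductive step.* Suppose $A_1V_{r-1}\le A_2V_{r-1}$. By (1), $W_r$ lies between these two functions. By (a) and (c), the other two entries in (2) satisfy $A_iW_r\ge A_iV_{r-1}\ge A_1V_{r-1}$. Hence the minimum of the three entries satisfies

$$A_1V_{r-1}\;\le\;V_r\;\le\;A_2V_{r-1}.$$

Apply $A_1$ to the right inequality and $A_2$ to the left. By (a) and (b),

$$A_1V_r\;\le\;A_1A_2V_{r-1}\;=\;A_2A_1V_{r-1}\;\le\;A_2V_r.\qquad\square$$

### 3.2 Pulling Arm₂ is always a mistake

**THEOREM 3.2.** *In every state and for every $r\ge1$, pulling $\text{Arm}_2$ is strictly suboptimal for the teacher. Its expected total payoff is at least $\mu_*-\mu_1$ below that of pulling $\text{Arm}_*$ and continuing optimally.*

**Proof.** We have

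$$A_2W_r\;\ge\;A_2V_{r-1}+c_1\;\ge\;W_r+c_1.$$

The first inequality follows from (a) and (c), and the second from (1) and Lemma 3.1. $\square$

This proves Theorem 3.1 of [5]. The margin cannot be improved. Take deterministic arms, $r=1$, $n_1=1$, $m_1=\mu_1$ and $n_2=0$. Starting with $\text{Arm}_*$ costs $c_2$ in total, and starting with $\text{Arm}_2$ costs $c_2+c_1$.

### 3.3 Teaching is a mistake when $\bar x_1>\bar x_2$

The other theorem of [5], numbered 3.2 there, follows in the same way.

**COROLLARY 3.3.** *If $\bar x_1>\bar x_2$, then $\text{Arm}_*$ is the teacher's only optimal action.*

**Proof.** Here $p(s)=1$, so (a), (c) and (1) give $A_1W_r(s)\ge A_1V_{r-1}(s)+c_1=W_r(s)+c_1$. This excludes $\text{Arm}_1$, and Theorem 3.2 excludes $\text{Arm}_2$. $\square$

## 4. MORE THAN THREE ARMS

Further arms available only to the teacher change nothing, since only the best of them matters [5]. Section 6 of [5] also asserts, without giving a proof, that the teacher should never pull the worst arm when the learner has more than two. That extension is false. An early pull of the worst arm can tell the teacher whether a long course of teaching will be needed.

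**PROPOSITION 4.1.** *There is an instance with $\mu_*>\mu_1>\mu_2>\mu_3$, in which a greedy learner chooses among $\text{Arm}_1$, $\text{Arm}_2$ and $\text{Arm}_3$, such that every optimal teacher policy pulls $\text{Arm}_3$ with positive probability.*

**Proof.** We first choose the costs separately from the payoffs that the learner sees, and reconcile them at the end. Take $r=100$, $n_1=n_2=n_3=1$, and the following arms.

| $i$ | $c_i$ | initial $m_i$ | payoff |
|---|---|---|---|
| 1 | 1 | $0$ | $10^{10}$ (a *jackpot*) with probability $0.1$, otherwise $0$ |
| 2 | 1 | $99\cdot10^5$ | always $-2\cdot10^5$ |
| 3 | 4 | $1$ | $-2$ or $400$, equally likely |

We count only the 200 pulls still to come. The learner behaves as follows.

- After a jackpot it always pulls $\text{Arm}_1$, because $\bar x_1>10^7>\max(\bar x_2,\bar x_3)$.
- Before a jackpot $\bar x_1=0$. The learner pulls $\text{Arm}_2$ until that arm has had 50 pulls, since until then $\bar x_2\ge2000>\bar x_3$. After that $\bar x_2<0$, and the learner pulls $\text{Arm}_3$ if $m_3>0$ and $\text{Arm}_1$ if $m_3<0$. (The value $m_3$ is always odd.)

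If the first payoff of $\text{Arm}_3$ is 400, then $m_3$ stays positive to the end. Call this event the *trap*. Define the *excess* as the total cost minus 100. In the excess, teacher pulls count at full cost, while learner pulls count 3 on $\text{Arm}_3$ and 0 elsewhere.

*A policy that pulls $\text{Arm}_3$.* Pull it in round 1. If the trap occurs, pull $\text{Arm}_1$ until a jackpot. At all other times pull $\text{Arm}_*$. Without the trap, the learner never pulls $\text{Arm}_3$. With it, the teacher makes at most 10 pulls of $\text{Arm}_1$ in expectation. The learner then pulls $\text{Arm}_3$ in round $j+1$ only if $j\ge50$ and $j$ tries for a jackpot have failed. So the expected excess is at most

$$4+\tfrac12\Big(10+3\sum_{j\ge50}0.9^j\Big)<9.1.$$

*Any policy that never pulls $\text{Arm}_3$.* Consider play up to the first jackpot or the learner's first pull of $\text{Arm}_3$, whichever comes first. This phase ends by round 51, and only the teacher pulls $\text{Arm}_1$ during it. Let $a$ be the probability that it ends in a jackpot. Each try succeeds with conditional probability $0.1$, so the expected number of tries is $10a$.

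With probability $(1-a)/2$, the phase ends in the trap. The learner then pulls $\text{Arm}_3$ until the teacher obtains a jackpot, so it does so $j$ rounds later with probability at least $0.9^j$. At least 49 rounds remain, and $3\sum_{j=1}^{49}0.9^j>20$. The expected excess is therefore at least

$$10a+\tfrac{1-a}{2}\cdot20=10.$$

*Reconciling costs and payoffs.* Let $\varepsilon=10^{-7}$ and $(\mu_*,\mu_1,\mu_2,\mu_3)=(4,3,3-\varepsilon,0)$. With probability $\varepsilon$, replace the payoff of $\text{Arm}_i$ by one of two equally likely values. One is the initial $m_i$, which makes the starting state reachable. The other is chosen to make the arm's mean equal to $\mu_i$.

The true costs are now $(1,1+\varepsilon,4)$. Some replacement occurs with probability at most $200\varepsilon$, and the total cost lies in $[0,800]$. So each policy's expected cost changes by at most $800\cdot200\varepsilon+200\varepsilon<0.1$, and the strict gap remains. $\square$

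## 5. RELATED WORK

The model and the qualitative statements of Theorem 3.2 and Corollary 3.3 are due to Stone and Kraus [5]. They sketch their simulation proof in that paper and complete it in an online appendix. It is the only earlier approach to the theorem that we know. Stone et al. [6] give a journal treatment of the model, and Barrett and Stone [1] study its discounted, infinite-horizon version. Observation (c) plays the role of the remark in [5] that extra pulls of $\text{Arm}_*$ are worth more than the pulls they displace at the end of the game.

The general techniques used here are standard. Writing a bandit's optimality equation with one operator per arm is familiar from Whittle [7]. Carrying an inequality through such an equation by induction is a common method in queueing control; see Hajek [3] and Koole's monograph [4]. Exchanging two consecutive actions is the interchange argument of stochastic scheduling, as in [2]. Our contribution to the proof is Lemma 3.1, and in particular the bound on a whole round by two single pulls, which makes the exchange possible. No result from these works is assumed.

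## 6. DISCUSSION AND CONCLUSION

The theorem of Stone and Kraus follows from the inequality $A_1V_r\le A_2V_r$. Its proof needs no auxiliary policy, no reconstruction of one run from another, and no counting of pulls.

The proof also shows that greediness is inessential. Since $p$ was arbitrary, Theorem 3.2 holds for any learner whose choice probabilities are a fixed function of $(n_1,m_1,n_2,m_2)$, including $\epsilon$-greedy and softmax learners. By Proposition 4.1, the restriction to two learner arms is essential. It would be interesting to know which families of payoff distributions allow it to be removed.

## 7. REFERENCES

[1] S. Barrett and P. Stone. Ad hoc teamwork modeled with multi-armed bandits: An extension to discounted infinite rewards. In *AAMAS Adaptive Learning Agents Workshop*, 2011.

[2] C. Buyukkoc, P. Varaiya, and J. Walrand. The $c\mu$ rule revisited. *Advances in Applied Probability*, 17(1):237–238, 1985.

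[3] B. Hajek. Optimal control of two interacting service stations. *IEEE Transactions on Automatic Control*, 29(6):491–499, 1984.

[4] G. Koole. Monotonicity in Markov reward and decision chains: Theory and applications. *Foundations and Trends in Stochastic Systems*, 1(1):1–76, 2006.

[5] P. Stone and S. Kraus. To teach or not to teach? Decision making under uncertainty in ad hoc teams. In *AAMAS*, 2010.

[6] P. Stone, G. A. Kaminka, S. Kraus, J. S. Rosenschein, and N. Agmon. Teaching and leading an ad hoc teammate: Collaboration without pre-coordination. *Artificial Intelligence*, 203:35–65, 2013.

[7] P. Whittle. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society, Series B*, 42(2):143–149, 1980.
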